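# Pricing in Spatial Crowdsourcing: A Quasi-Polynomial 3/4-Approximation for Equal Radii, and Tight Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Global Dynamic Pricing (GDP) problem of Tong et al., a platform sets one unit price per grid of a planar region. Requesters accept independently, and accepted tasks are matched to workers whose disks contain them. The published guarantees for this problem stop at 1−1/e and do not use the plane.

We determine the best ratio attainable in randomized quasi-polynomial time, for given acceptance ratios and assuming that NP has no randomized quasi-polynomial algorithms. If all workers have the same radius, the threshold is exactly **3/4**: we give a (3/4−ε)-approximation for arbitrary demand and rule out 3/4+ε. If the radii may differ, even by one percent, the threshold is exactly **1−1/e**. Both lower bounds hold when all grids have the same exponential demand.

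## 1 INTRODUCTION

A taxi platform must quote prices before it knows who will accept them, and a driver used in one district is lost to the others. Tong et al. [1] formalized this as the GDP problem. Under assumptions on demand and trip lengths, they bound the revenue of their strategy MAPS by (1−1/e)OPT minus an additive term. Hikima et al. [2, 3] reach 1−1/e in a related model.

These analyses treat tasks and workers as an arbitrary bipartite graph. The graph of a spatial market comes from points and disks, and maximum coverage by disks has an approximation scheme [4]. So how much does geometry help a platform to price? Three difficulties stand in the way of an answer.

**Shared Prices.** One price controls tasks of very different values, and each range of values competes for workers in its own pattern.

**Random Demand and Unit Supply.** A worker serves only one task. The bottlenecks of the market therefore depend on both the prices and the random acceptances.

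**Rigid Layout.** Disks cannot realize an arbitrary graph. The usual remedy, wires and crossing gadgets, dilutes an approximation gap and so cannot give a tight constant.

The following example gives the intuition for our two constants.

**Example 1.** Let j areas share a worker, and let each independently send a request with probability 1/j. The worker is busy with probability 1−(1−1/j)^j. This is 3/4 for j=2 and tends to 1−1/e.

Now take two workers with almost the same disk. Each has an advantage over the other in a small area only if their boundary circles cross near it. Equal circles cross at almost opposite points, which suggests j=2. With slightly different radii, the crossings can be anywhere. They can then be nested at many scales, which suggests unbounded j.

**Contributions and Roadmap.** We prove that both suggestions are correct for quasi-polynomial algorithms with given acceptance ratios, under the complexity assumption above. Sec. 2 states the results. Sec. 3 gives the lower bounds, through a form of the PCP theorem that can be drawn with disks and no wires. Sec. 4 gives the algorithm, which rests on a structure lemma for matchings with equal disks. Sec. 5 reviews earlier work and Sec. 6 concludes.

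## 2 PROBLEM STATEMENT

This section recalls the model of [1] for one time period. All lemmas are proved in the appendix.

### 2.1 Preliminaries

**Definition 1 (Market).** A rectangle in the plane is divided into congruent square *grids*. Each *task* r∈R has an origin and a travel distance $d_r>0$. Each *worker* w∈W has a closed disk $D_w$. There is an edge (r,w) if $D_w$ contains the origin of r.

**Definition 2 (Acceptance Ratio).** P is a finite list of nonnegative unit prices. At price p, each task in grid g accepts independently with probability $S^g(p)$. It then has weight $d_rp$.

The table of all $S^g(p)$ is part of the input, and n is the input length. We write ν(A,Z) for the maximum size of a matching between tasks A and workers Z.

### 2.2 Problem Definition

**Definition 3 (GDP Problem).** Choose one price per grid to maximize Rev, the expected weight of a maximum-weight matching of the accepting tasks. The optimum is denoted by OPT.

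**Theorem 1.** *Suppose all workers have the same radius. For every ε>0, a randomized algorithm with running time $\exp((\varepsilon^{-1}\log n)^{O(1)})$ finds, with probability at least 2/3, prices with Rev ≥ (3/4−ε)OPT.*

**Theorem 2.** *Assume NP ⊄ BPTIME$(2^{\mathrm{polylog}\,n})$, and fix ε,η>0. No randomized quasi-polynomial algorithm achieves*

*(a) ratio 3/4+ε when all radii are equal, or*

*(b) ratio 1−1/e+ε when all radii are within a factor 1+η of each other.*

*Both parts hold with $S^g(p)=2^{-p}$ in every grid. They hold for a price list depending only on ε, and also when every nonnegative price is allowed.*

Part (b) is matched by a known algorithm. Let each pair (grid, price) contribute its own independent copy of the grid's tasks. The objective is then monotone submodular, and the constraint is a partition matroid. So continuous greedy [5] gives 1−1/e−ε in polynomial time for arbitrary radii, with the objective estimated by sampling the layers of Sec. 4.2.2.

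## 3 HARDNESS OF PRICING

### 3.1 Basic Idea

Grids act as variables, prices as values, and workers as clauses. A worker hardly cares about tasks that are much cheaper than the ones intended for it. We therefore divide the clauses into *levels* of geometrically increasing weight, and let a disk contain unintended tasks of lower levels.

To give all clauses the same total weight, we replicate the low levels. This costs a factor exponential in the number of levels. So we need hard instances that fit into polylogarithmically many.

### 3.2 Reduction Details

**3.2.1 Games with Few Rows.** A *projection game* is a simple bipartite graph (U,V,E) with a map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. Its value is the largest fraction of edges e=uv on which a labeling satisfies $\pi_e(\text{label}(u))=\text{label}(v)$.

The game has *K rows of length N* if U and V are each named by pairs in [K]×{0,…,N−1}, and there are integers $|t_{ab}|\le N$ such that every edge joins some (a,x)∈U to $(b,x+t_{ab})\in V$.

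**3.2.2 Clauses.** Fix k≥1. The *variables* are the tuples $(u_1,\dots,u_{i-1},v_i)$ for 1≤i≤k, and the tuples $(u_1,\dots,u_k)$. A *value* of a variable assigns a label to each of its coordinates.

There is one clause for each choice of edges $e_j=u_jv_j$ and functions $\tau_j:\Sigma_V\to\{0,\dots,k+1-j\}$, for j=1,…,k. It is the disjunction of k+1 literals.

- For i≤k, literal i concerns $(u_1,\dots,u_{i-1},v_i)$. The value $(a_1,\dots,a_{i-1},b)$ makes it true if $\tau_j(\pi_{e_j}(a_j))\ne0$ for all j<i and $\tau_i(b)=0$.
- Literal k+1 concerns $(u_1,\dots,u_k)$. The value $(a_1,\dots,a_k)$ makes it true if $\tau_j(\pi_{e_j}(a_j))\neq0$ for all j.

**3.2.3 Drawings.** A *drawing* gives each variable its own grid, and each clause a level and a disk. It represents each literal of a clause by a *site*, which is a point in the variable's grid and carries the clause's level. Clauses of one level may share a site for the same literal. We require:

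> The disk of a clause contains the clause's own sites, and no other site of the same or a higher level.

### 3.3 Reduction Analysis

**Lemma 3.** *For each δ>0, a polynomial-time reduction maps 3SAT formulas of size s to projection games with constant alphabets and polylog(s) rows of length poly(s). The value is 1 for satisfiable formulas and at most δ otherwise.*

**Lemma 4.** *If the game has value 1, all clauses can be satisfied. If it has value at most δ, at most a fraction $1-(1-\frac1{k+1})^{k+1}+k^2\delta$ can be satisfied.*

**Lemma 5.** *For k=1 there is a drawing with K² levels and equal radii.*

**Lemma 6.** *For fixed k and η>0 there is a drawing with $O(K^{2k})$ levels and radii within a factor 1+η.*

Both drawings use polynomially many grids and are computable in polynomial time.

**Lemma 7.** *Take a drawing with L levels and m clauses, with at most B values per variable, and fix an integer M≥2. One can build a GDP instance, larger by a factor $M^{O(L)}$, with the same disks and $S^g(p)=2^{-p}$, such that:*

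*(i) if all clauses can be satisfied, prices from $\{M^2,\dots,M^{B+1}\}$ earn at least $(1-e^{-M})m$;*

*(ii) if at most αm clauses can be satisfied, all nonnegative prices earn at most $(\alpha+(2+(k+1)B)/M)\,m$.*

Theorem 2 follows. Take k=1 for (a) and k large for (b). Then take δ small, and finally M large. The instance has size $2^{\mathrm{polylog}(s)}$. The revenue of the prices returned by an algorithm can be estimated by sampling, so a better ratio would decide 3SAT.

## 4 PRICING WITH EQUAL RADII

### 4.1 Basic Idea

By König's theorem, a small matching is explained by a small vertex cover. There are exponentially many covers. We show that, for equal disks, each is captured by one of a few *cuts*.

A cut sets aside some vertices of the cover and gives each remaining worker a home. Inside a small square, one subsquare suffices as a home. At the scale of the radius, two are needed. A dynamic program therefore solves small squares almost without loss, and the factor 3/4 is paid once, at the top.

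Call a quantity *short* if it is at most $(\varepsilon^{-1}\log n)^{O(1)}$. To *guess* a string of short length means to try all possibilities. We assume ε is small and prove the ratio 3/4−O(ε).

### 4.2 Algorithm Details

**4.2.1 Decomposing the Region.** Scale the radius to 1, and let σ be the side of a grid. Let a be the largest power of two not exceeding max{1, min{n,1/σ}}. Let $a_0$ be the least power of two that is at least $\varepsilon^{-1}\log n$.

Tile the plane with *boxes* of ⌈1/ε⌉a × ⌈1/ε⌉a grids, shifted by a uniformly random number of grids in each direction. Delete every worker that reaches tasks in two boxes. The boxes are then solved separately. If $a\le a_0$, a box has a short number of grids, and we try all price vectors.

Otherwise the box is the root of a tree. Its children are squares of a×a grids, which are quartered repeatedly down to leaves of $a_0\times a_0$ grids. The height is h=O(log n). In every non-root node of s×s grids, delete the tasks in the outermost $s/a_0$ rows and columns. Then:

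- every non-root node has diameter at most √2;
- tasks in different siblings of s×s grids are at distance at least $s\sigma/a_0$.

We discard tasks that no worker reaches, identify a node with its set of tasks, and ignore empty nodes.

**4.2.2 Removing the Weights.** Within a box, let $u=\max d_rpS^{g}(p)$, over all tasks r, with grid g, and all prices p. The optimum of the box is at least u, and we may assume u>0. Put $t_\ell=(1+\varepsilon)^\ell\varepsilon u/n$, and let L be least with $t_L\ge nu/\varepsilon$. We define L+1 *layers*.

- Layer ℓ≥1 has coefficient $c_\ell=t_\ell-t_{\ell-1}$. A task is *active* if it accepts and has weight at least $t_\ell$.
- Layer 0 has coefficient $c_0=t_L$. Tasks are active independently with probabilities $S^g(p)(d_rp-t_L)^+/t_L$.

For a price vector **p**, let $\nu_\ell(\mathbf p)=\mathbb E\,\nu(A,W)$, where A is the active set of layer ℓ.

**Lemma 8.** *The deletions lose O(ε)OPT in expectation. In each box, $\sum c_\ell\le4nu/\varepsilon$, and $\sum c_\ell\nu_\ell(\mathbf p)$ differs from Rev(**p**) by at most O(ε) times the optimum of the box.*

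Fix optimal prices $\mathbf p^*$ for the box. The next lemma thins out their excess demand.

**Lemma 9.** *In each layer, the activation probabilities under $\mathbf p^*$ can be lowered so that the resulting set $A^*$ satisfies $\mathbb E\,\nu(A^*,W)\ge(1-\varepsilon)\nu_\ell(\mathbf p^*)$ and $\mathbb E|A^*|\le2\nu_\ell(\mathbf p^*)/\varepsilon$.*

We now omit the layer index. A *flow* f is a nonnegative weighting of the edges. Its weight on Y×Z is f(Y,Z), and its total weight is |f|. Let $f^*_{rw}$ be the probability that (r,w) belongs to a canonical maximum matching of $A^*$. For a node X, put

$$m_X=\mathbb E|A^*\cap X|+|X|/n^3 .$$

The algorithm does not know these quantities.

**4.2.3 Cuts.** Let X have children $X_1,\dots,X_k$. A *cut* of X is a tuple $(C,H,W_1,\dots,W_k)$ with C⊆X, H⊆W and $W_i\subseteq W\setminus H$. Each worker lies in at most one $W_i$, or in at most two if X is the root. The cut *loses* an edge (r,w) with $r\in X_i$ if r∉C and $w\notin H\cup W_i$.

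Put $\gamma=c\varepsilon^2/\log^2n$ for a small constant c. The next lemma is the structural core of the algorithm.

**Lemma 10.** *For each internal node X one can compute a family $\mathcal C_X$ of cuts, with $\log|\mathcal C_X|$ short, that has the following property. For every flow f on X×W and every F⊆W, some cut in $\mathcal C_X$ satisfies:*

*(i) H∩F=∅;*

*(ii) every task in C has a neighbor in F;*

*(iii) the lost edges have weight at most γ|f|.*

Let $M=2\gamma^{-2}\ln(\max_X|\mathcal C_X|/\gamma)$, κ=⌈(M+1)/γ⌉ and $\nu_\kappa=\min\{\nu,\kappa\}$. A layer is *heavy* at X if $m_X\ge M$, and *light* otherwise.

**4.2.4 Pricing a Small Square.** A *rectangle* at X is a pair (Y,Z) with Y⊆X and Z⊆W. In each layer it defines the following tests of a price vector on X, whose active set is A.

| Test | Value | Target | Relevant for |
|---|---|---|---|
| count | $\mathbb E\lvert A\cap Y\rvert$ | the same with $A^*$ | all layers |
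| matching | $\mathbb E\,\nu(A\cap Y,Z)$ | $f^*(Y,Z)$ | heavy layers |
| marginal | $\mathbb E\,\nu_\kappa((A\cap Y)\cup I,Z)-\nu_\kappa(I,Z)$ | the same with $A^*$ | light layers |

There is one marginal test for every set I⊆R∖X of at most κ tasks. For a family 𝒯 of rectangles, a *sketch* is a string that declares each layer heavy or light and encodes a threshold for each relevant test. Lemma 11 shows that sketches of short length suffice.

> **Algorithm 1: List(X,𝒯)**
> 1. If X is a leaf, return all price vectors on X.
> 2. For each child $X_i$, let $\mathcal T_i$ consist of $(Y\cap X_i,Z)$, $(Y\cap X_i\cap C,Z)$ and $((Y\cap X_i)\setminus C,\,Z\cap W_i)$, over all (Y,Z)∈𝒯 and all cuts in $\mathcal C_X$.
> 3. Form the product of the lists List$(X_i,\mathcal T_i)$.
> 4. For each sketch, keep one vector of the product whose estimated test values meet all thresholds, if there is one.
> 5. Return the kept vectors.

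**4.2.5 Combining the Squares.** Now let X be the root. Guess which layers are heavy at X, and guess $m=\lceil m_X\rceil$ for each of them. Each heavy layer runs an online learner (Fact 3) over the flows with total weight at most m and weight at most 1 at each worker. Let $\hat f$ be the learner's current flow.

> **Algorithm 2: Pricing a box.** Repeat $O(L\gamma^{-2}\log n)$ times:
> 1. For each heavy layer and each cut in $\mathcal C_X$, set $y_{iw}=\hat f(X_i\setminus C,\{w\})$ if $w\in W_i$, and $y_{iw}=0$ otherwise.
> 2. For i=1,…,k:
>    - For each such layer and cut, set $\omega_{iw}=\prod_{j<i}(1-z_{jw})\prod_{j>i}(1-y_{jw})$.
>    - Let $\mathcal T_i$ consist of $(X_i,W)$, all $(X_i\cap C,W)$, and all $(X_i\setminus C,\{w\in W_i:\omega_{iw}\ge t\})$ for t∈[0,1].
>    - Guess a member $\mathbf p_i$ of List$(X_i,\mathcal T_i)$.
>    - For each such layer and cut, match $(A\cap X_i)\setminus C$ into $W_i$ so as to maximize the $\omega_i$-weight of the matched workers. Let $z_{iw}$ be the probability, under $\mathbf p_i$, that w is matched.
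> 3. Record $(\mathbf p_1,\dots,\mathbf p_k)$.
> 4. If there are heavy layers, guess one of them and a cut. Give its learner the loss vector λ with $\lambda_{rw}=\omega_{iw}-3/4$ on each $(X_i\setminus C)\times W_i$, and 0 elsewhere.
>
> Return the recorded vector, over all guesses, with the best estimate of $\sum c_\ell\nu_\ell$.

### 4.3 Algorithm Analysis

**Lemma 11.** *Suppose log|𝒯| is short, and choose a number e∈[0,1] for each kind of test. Some sketch of short length declares all layers correctly and puts every threshold within $\gamma m_X$ of target $-\,e\,m_X$.*

For a rectangle (Y,Z), call a cut *good* if it loses at most $\gamma m_X$ of the weight of $f^*$ on Y×Z. Its *score* is

$$\Gamma(A)=|H\cap Z|+|A\cap Y\cap C|+\nu((A\cap Y)\setminus C,\;Z\setminus H).$$

**Lemma 12.** *Let a layer be heavy at X, and let $b\le m_X$. If every good cut in $\mathcal C_X$ has expected score at least b, then $\mathbb E\,\nu(A\cap Y,Z)\ge b-2\gamma m_X$.*

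**Lemma 13.** *Let X be a non-root node of height j. Then List(X,𝒯) contains a vector that falls short of each count target by at most $4\gamma j\,m_X$, and of each other relevant target by at most $8\gamma j^2m_X$.*

**Lemma 14.** *For some guesses, Algorithm 2 records a vector **p** with $\nu_\ell(\mathbf p)\ge\frac34|f^*|-\varepsilon^2m_X$ in every layer.*

By Lemmas 9 and 14,
$$\nu_\ell(\mathbf p)\ge(3/4-3\varepsilon)\,\nu_\ell(\mathbf p^*)-\varepsilon^2/n^2.$$
Sum over layers and boxes, and apply Lemma 8 and Markov's inequality. This gives the ratio in Theorem 1.

**Complexity Analysis.** In Algorithm 1, log|𝒯| grows by a short additive amount per level, so it stays short. Each list has at most one member per sketch, or per price vector of a leaf, and each product has at most four factors. Algorithm 2 guesses a short number of bits in total. The running time is therefore exponential in a short quantity.

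All test values, matching probabilities and layer values are means of variables in [0,n]. We sample them to inverse-polynomial accuracy, finer than $\gamma/n^3$. A short number of repetitions makes the estimates in all branches correct with high probability.

## 5 RELATED WORK

### 5.1 Pricing and Matching

Tong et al. [1] introduced GDP. They also learn the acceptance ratios, whereas we take them as given. Hikima et al. obtain ratio 1/3 [2] and then 1−1/e [3]. Their model allows general edge weights, but requesters who share a price also share their edges. The constant 1−1/e is the correlation gap familiar from posted pricing on matroids [6]. We know of no published ratio above 1−1/e, and no published inapproximability result, for GDP in the plane.

### 5.2 Geometric Coverage

Maximum coverage has threshold 1−1/e [7]. Ratio 3/4 is achievable when every element lies in two sets [8], and we use the inequality behind that bound. Coverage by disks has an approximation scheme [4]. Bhore, Chan and Manurangsi [9] beat 1−1/e for many other shapes. They note that earlier tight hardness constructions do not use objects of low description complexity. Theorem 2 uses only disks, but it needs shared prices and weights.

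Our decomposition uses shifting [10, 11]. The first step of Lemma 10 is a container argument in the style of Kleitman and Winston [12]. Learning a stand-in for an unknown optimum from failed tests follows [13].

### 5.3 Structured PCPs

Lemma 3 carries a symmetry through Dinur's proof [14]. Routing [15], testers with input-independent queries [16, 17] and replacement products [18] are known tools. PCPs with very simple query patterns appear in [19]. Our clauses combine partition systems [7] with the layering of [20]. The nested pattern in Lemma 6 is related to ABAB-free hypergraphs [21].

## 6 CONCLUSION

With given acceptance ratios, and unless NP has randomized quasi-polynomial algorithms, the quasi-polynomial threshold of GDP is 3/4 for equal radii and 1−1/e for general radii. The results are theoretical. The algorithm is not practical, and the hard instances have radii spanning many grids and widely varying trip lengths. We leave open whether 3/4−ε is attainable in polynomial time for equal radii.

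## A PROOFS OF HARDNESS

### A.1 Proof of Lemma 3

A constraint graph has a variable at each vertex and a constraint on each edge. Its *gap* is the least fraction of constraints violated by an assignment.

**Fact 1 (Dinur [14]).** *Consider the following steps on a constraint graph over a fixed alphabet.*

1. *Replace each vertex by a constant-degree expander of equality constraints on its edge ends.*
2. *Add loops and any constant-degree regular expander, with trivial constraints.*
3. *Take the t-th power, whose edges are the walks of length t.*
4. *Encode the labels by a binary code of constant relative distance, and replace each constraint by an assignment tester for it.*

*Each step preserves satisfiability and multiplies the size by $O_t(1)$. Steps 1, 2 and 4 lose a factor in the gap that is independent of t. Step 3 turns gap g into $\Omega(\sqrt t\min\{g,1/t\})$.*

*The tester turns a Boolean circuit into a constraint graph on its inputs and auxiliary variables, over an absolute constant alphabet. Accepted inputs extend to satisfying assignments. An input at relative distance d from all accepted inputs violates an Ω(d) fraction of the constraints under every extension, with an absolute constant.*

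For odd N, call a constraint graph *cyclic* if $\mathbb Z_N$ acts on its underlying multigraph, freely on the vertices. The constraints need not be invariant. Since N is odd, the action is also free on the edges, so the edges can be oriented invariantly.

**A cyclic graph with gap Ω(1/log N).** The PCP theorem gives a bounded-degree constraint graph with constant gap in the unsatisfiable case. Take its vertices in $\{0,\dots,2^q-1\}$, with $\Theta(2^q)$ edges, and put $N=2^q+1$. Split the oriented edges into O(1) partial injections.

Each injection can be routed through a Beneš network [22]. The network has O(q) stages and keeps distinct packets at distinct positions. In each stage a packet moves from x to x or $x\pm2^j$, where j depends on the stage.

Place the original vertices in one copy of $\mathbb Z_N$. For each injection, attach a chain of new copies, one per stage, joined by all edges x→x and $x\to x\pm2^j$. Join the last copy back to the original one by all edges x→x. Along the route of each original edge put equalities, with the original constraint on the last edge. All other constraints are trivial.

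The routes are edge-disjoint, so the gap is Ω(1/log N). Pad with orbits of trivial loops until there are C log N edge orbits, for a large constant C. No later step reduces the number of edges.

**Amplification preserves the symmetry.** In step 1, choose the expander at one vertex of each orbit and translate it. In step 3, the group acts on walks.

In step 2 the vertex set is $\mathbb Z_N\times[K']$ with K′≥C log N. The derandomized Alon–Roichman theorem [23] computes, in time poly(N), a list of O(log N) residues on which every nontrivial character χ has average real part at most 1/2. Repeat the list as often as it fits and pad with zeros. This gives $t_1,\dots,t_{K'}$ with average real part at most 3/4.

Join (x,i) to $(x+t_i,i)$, and to (x,j) for each edge ij of a constant-degree expander on [K′]. On functions χ(x)φ(i), the Laplacian form is N times
$$\sum_{ij}|\varphi_i-\varphi_j|^2+\sum_i|1-\chi(t_i)|^2|\varphi_i|^2 .$$
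Let $\bar\varphi$ be the projection of φ onto the constants. The first sum is $\Omega(\|\varphi-\bar\varphi\|^2)$. For χ≠1, the second is nonnegative and at least $\frac14\|\bar\varphi\|^2-4\|\varphi-\bar\varphi\|^2$. So this invariant graph has a constant spectral gap. Loops keep the eigenvalues away from the negative end.

In step 4 we must attach the same graph to every edge, whatever its constraint. Use one code long enough to encode both labels and truth tables. Apply the tester to the single circuit that accepts three blocks exactly when they encode labels a,b and a table ψ with ψ(a,b)=1. For an edge e, the first two blocks are those of its endpoints. The third block is private to e, and we substitute the encoding of the true table $\psi_e$ for it inside the constraints.

Suppose the labels nearest to the first two blocks violate $\psi_e$. Every accepted input then encodes a different a, b or ψ, so it is at relative distance Ω(1). The loss in the gap is thus still an absolute constant.

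For a large constant t, each round doubles the gap until it is constant. After O(log log N) rounds we have a cyclic graph with constant gap and polylog N orbits.

**From orbits to rows.** Name the vertices (a,x), where a is the orbit and 0≤x<N. Each edge orbit splits into at most two *classes*, each consisting of edges (a,x)(b,x+t) with one integer t.

Pass to the incidence game. Each edge becomes a vertex (class, x), is labeled by a satisfying pair, and is joined by projections to its two ends. If some edge has no satisfying pair, we output a fixed no-instance instead. The gap is at worst halved, and each new edge class joins two different rows.

Pass to the incidence game once more. Each new row now meets two distinct old rows, with one shift each. This is a projection game with polylogarithmically many rows and constant gap.

Finally, r-fold parallel repetition lowers the value to δ for a constant r [24]. Name the vertex $((a_j,x_j))_{j\le r}$ by $((a_j)_j,\sum_jx_jN^{j-1})$. Each pair of rows still has a single shift. ∎

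### A.2 Proof of Lemma 4

Given a perfect labeling, use it in every variable. Let i be the first index with $\tau_i(\text{label}(v_i))=0$, or k+1 if there is none. Then literal i is true.

For soundness, fix the values and draw a random clause. Say that i<i′ *agree* if the label that variable i′ gives $u_i$ projects along $e_i$ to the label that variable i gives $v_i$. Once all edges except $e_i$ are fixed, these labels depend only on $u_i$ and on $v_i$ respectively. So each pair agrees with probability at most δ, and some pair agrees with probability at most k²δ.

Fix edges for which no pair agrees. The bits $[\tau_j(b)=0]$ are independent, and each literal is a conjunction of these bits and their negations. No bit occurs with both signs. By Harris's inequality, the probability that all literals fail is at least the product of their failure probabilities. Each literal is true with probability 1/(k+1), by a telescoping product. ∎

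### A.3 Proof of Lemma 5

Use unit grids centered at the integer points. Let Λ be a large constant multiple of K²+N. Number the possible functions $\tau_1$ by 0,…,J−1.

Consider the clause with edge $(a,x)(b,x+t_{ab})$ and function number i. Its level is (b,a), ordered lexicographically. Define
$$\xi=x+\tfrac{i}{4J},\qquad u=\xi+t_{ab},\qquad \alpha=a\Lambda^2+\xi,\qquad \beta=b\Lambda^4+u,$$
$$c=\tfrac{\alpha+\beta}2,\qquad d=\tfrac{\beta-\alpha}2,\qquad z=d^2-2du-\tfrac12b^2\Lambda^8-b\Lambda^7+a\Lambda^3 .$$
Let μ=1/(32J²), and let ρ be a sufficiently large, polynomially bounded integer. The disk has radius ρ and center $(c,\rho+\frac z{2\rho})$. The two sites are
$$\Big(\alpha,\ \frac{z+d^2+\mu}{2\rho}\Big),\qquad\Big(\beta,\ 2\rho+\frac{z-d^2-\mu}{2\rho}\Big).$$
They lie in the grids centered at $(a\Lambda^2+x,0)$ and $(b\Lambda^4+x+t_{ab},2\rho)$, which we assign to the two variables.

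For clauses e and f, put $\Delta=c_f-c_e$ and $\Xi=z_f-z_e+2d_f\Delta$. The squared distances from the center of e to the two sites of f are
$$\rho^2+\Delta^2\mp\Xi-\mu+o(1)\qquad(\rho\to\infty).$$
For e=f both sites are inside the disk. Both Δ² and Ξ are multiples of 2μ. It therefore suffices to prove |Ξ|<Δ² when f≠e and the level of f is at least that of e.

If $b_f=b_e$, put $D=d_e-d_f$ and $j=a_f-a_e$. Expanding the definitions gives
$$\Delta=D+u_f-u_e,\qquad \Xi=-D^2+2Du_e+j\Lambda^3 .$$

- If j=0, then D=Ξ=0 and Δ≠0.
- If j≥1, then $D=j\Lambda^2/2+O(N)$. Hence $|\Xi|=D^2-j\Lambda^3+O(j\Lambda^2N)$, while $\Delta^2=D^2+O(j\Lambda^2N)$.

If $j=b_f-b_e\ge1$, use $c,d=b\Lambda^4/2+O(K\Lambda^2)$ and $z=-b^2\Lambda^8/4-b\Lambda^7+O(K^2\Lambda^6)$. These give
$$\Xi=\tfrac14j^2\Lambda^8-j\Lambda^7+O(K^2\Lambda^6),\qquad\Delta^2=\tfrac14j^2\Lambda^8+O(K^2\Lambda^6).$$
In every case |Ξ|<Δ², by the choice of Λ. ∎

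### A.4 Proof of Lemma 6

**Ordering the variables.** Order U and V lexicographically, and define *blocks* recursively. The block of $(u_1,\dots,u_k)$ is that variable alone. For a shorter tuple **u**, list the blocks of (**u**,u) in increasing order of u, followed by the variables (**u**,v) in decreasing order of v. The block of the empty tuple lists all variables. The x-th variable gets the unit grid centered at (x,0).

A level is specified by $\tau_1,\dots,\tau_k$ and the pair of rows of each $e_j$. Within a level, $e_j$ ranges over a matching $u^1v^1,u^2v^2,\dots$ whose two ends both increase. A variable therefore determines the edges that its literal depends on. It needs at most one site per level.

**Separating by parabolas.** Fix a level and edges $e_1,\dots,e_{j-1}$ with left ends **u**. Let $\alpha_t$ be the first position of the block of $(\mathbf u,u^t)$, and let $\beta_t$ be the position of $(\mathbf u,v^t)$. The intervals $[\alpha_t,\beta_t]$ are nested and shrink as t grows. For $e_j=u^tv^t$, define
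$$q_{e_1\dots e_j}(x)=\sum_{s\le t}(2x-2\alpha_s+1)(2\beta_s+1-2x).$$
Let x lie in the block of $(\mathbf u,u^t)$, or let $x=\beta_t$. The s-th product is then at least 1 for s≤t and at most −1 for s>t. So at x this choice of $e_j$ beats every other choice by at least 1.

Let Z bound all |q| at all positions. Give the clause $c=(e_1,\dots,e_k)$ the quadratic
$$Q_c=\sum_j(8Z)^{k+1-j}q_{e_1\dots e_j}.$$
Suppose c uses the site at x and another clause c′ of the level does not. At the first index where they differ, the preceding comparison applies, and it dominates all later terms. Hence $Q_c(x)\ge Q_{c'}(x)+2$.

Give the site the height $y=\min_cQ_c(x)-1$, over the clauses that use it. Add a large multiple of ℓ to all heights and quadratics of level ℓ. Now $y-Q_c(x)\le-1$ at the sites of c. At all other sites of the same or a higher level, $y-Q_c(x)\ge1$.

**Passing to disks.** Put the site (x,y) at $(X,Y)=(x,(\lambda y-x^2)/(2\rho))$. For $Q_c=q_2x^2+q_1x+q_0$, take the disk
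$$(1-\lambda q_2)(X^2+Y^2)+2\rho Y-\lambda(q_1X+q_0)\le0 .$$
At a site, the left side equals $\lambda(y-Q_c(x))+(1-\lambda q_2)Y^2$.

Choose λ>0 so that $\lambda|q_2|\le\min\{\eta,1\}/10$ for all clauses. Then choose ρ so large that every site lies in its grid and the last term is below λ/2. The containments are as required. The radii are $(1+o(1))\rho/(1-\lambda q_2)$, so they are within a factor 1+η. All parameters can be taken polynomially bounded, and the slack lets us round the radii to rationals. ∎

### A.5 Proof of Lemma 7

Number the values of each variable from 1. Put $p_a=M^{a+1}$ for a≥0, and $v_\ell=M^{\ell-L}$. A clause of level ℓ gets $1/v_\ell$ workers with its disk.

For each such worker, each literal of the clause, and each value a that makes the literal true, put a *bunch* at the literal's site. The bunch consists of $M2^{p_a}$ tasks with distance $v_\ell/p_a$.

For (i), encode value a by the price $p_a$. Every worker has a bunch of its own whose tasks have weight $v_\ell$. Some task of that bunch accepts with probability at least $1-e^{-M}$.

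For (ii), decode a price in $(2p_{a-1},2p_a]$ as value a, and decode all remaining prices arbitrarily. Consider a bunch of level ℓ and value a in a grid with price p. Its *cap* is $v_\ell$ if $p\in(2p_{a-1},2p_a]$, and $2v_\ell/M$ otherwise. The expected total excess of its accepted weights over the cap is at most $v_\ell/M$:

- If $p\le p_a$, there is no excess.
- If $p=p_a+x\le2p_a$, the expected excess is $M2^{-x}x\,v_\ell/p_a\le v_\ell/M$.
- If $p>2p_a$, it is at most $M2^{p_a-p}p\,v_\ell/p_a\le2M2^{-p_a}v_\ell\le v_\ell/M$.

The expected excess of all bunches is therefore at most (k+1)Bm/M.

A worker of level ℓ reaches only caps of at most $v_\ell$. If its clause is false, its own sites have caps $2v_\ell/M$, and sites of lower levels have caps at most $v_\ell/M$. So the capped revenue is at most (α+2/M)m. ∎

## B PROOFS OF PRICING WITH EQUAL RADII

### B.1 Proof of Lemma 8

The tasks of one worker span O(a) rows and columns, so the worker is deleted with probability O(ε). A task is deleted with probability at most $4h/a_0=O(\varepsilon)$. Apply these bounds to each edge of the random matching obtained under optimal prices. This proves the first claim.

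The matchable sets of tasks form a matroid. By the greedy algorithm,
$$\mathrm{Rev}=\int_0^\infty\mathbb E\,\nu(A_t,W)\,dt,$$
where $A_t$ is the set of accepting tasks of weight at least t. The part below $t_1$ is at most 2εu. The contribution of layers 1,…,L lies between $(1+\varepsilon)^{-1}\int_{t_1}^{t_L}$ and $\int_{t_0}^{t_L}$.

In layer 0, and in $A_t$ for $t\ge t_L$, each task has probability at most ε/n. Such a set has mean size μ≤ε, and its expected matching size lies between $1-e^{-\mu}\ge(1-\varepsilon)\mu$ and μ. So $c_0\nu_0$ and $\int_{t_L}^\infty$ are both within a factor 1−ε of $\sum_rS^g(p)(d_rp-t_L)^+$. Finally, $\sum c_\ell\le2t_L\le4nu/\varepsilon$. ∎

### B.2 Proof of Lemma 9

Let $q_r$ be the activation probabilities and A the active set. Take a maximum flow with supply $q_r$ at each task and capacity 1/ε at each worker. Lower $q_r$ to the amount that r sends.

Let each task of $A^*$ choose a worker independently, in proportion to its flow. A worker with load x≤1/ε is chosen with probability at least $1-e^{-x}\ge\varepsilon x/2$. Summing over the workers proves the bound on $\mathbb E|A^*|$.

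The max-flow min-cut theorem gives saturated tasks C and saturated workers H that cover all edges, with no flow from C to H. Hence
$$\nu(A,W)\le|H|+\nu(A\cap C,W\setminus H).$$
The probabilities on C are unchanged. Each worker of H is chosen by a task outside C with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. So $\mathbb E\,\nu(A^*,W)$ is at least 1−ε times the expected right side. ∎

### B.3 Proof of Lemma 10

Let the children of X have s×s grids, and put $\rho=s\sigma/(100a_0)\le1/100$. Subdivide the children into square *pieces* of diameter at most ρ. There are $J=O(a_0^2/\varepsilon^2)$ pieces. Partition the workers that reach X into $J'=O(\varepsilon^{-2})$ *groups*, so that centers in a group are within distance 1/2.

Two workers *cross* in a piece Q if each reaches a task of Q that the other does not. Two pieces *conflict* if they lie in different children and contain tasks at distance at most 1.8.

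**Claim.** *Two workers of one group cannot cross in both of two conflicting pieces.*

Suppose they cross in Q. The segment between the two witnessing tasks meets the perpendicular bisector of the centers. The meeting point lies in Q, and its distance to both centers is in [1−ρ,1+ρ]. This is where equal radii are used.

Let t be the coordinate of this point along the bisector, measured from the midpoint of the centers. Let b≤1/4 be half the distance between the centers. Then $(1-\rho)^2\le t^2+b^2\le(1+\rho)^2$, so |t|>0.95.

Let t′ be the coordinate obtained from a second piece. If the signs agree, then |t−t′|≤4ρ/1.9, so all points of the two pieces are within 5ρ of each other. If the signs differ, all distances between the two pieces exceed 1.9−2ρ>1.8. Conflicting pieces contain two tasks at a distance in [100ρ,1.8], which excludes both cases. This proves the claim.

If f=0, the empty cut works. Otherwise normalize |f|=1 and put θ=γ/(4+4J²J′).

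**Choosing C and H.** Start with C=∅, and write $g(w)=f((X\cap D_w)\setminus C,W)$. While some w∈F has g(w)≥θ², add $X\cap D_w$ to C. This stops within $\theta^{-2}$ steps. Then take any H with
$$\{g\ge2\theta^2\}\subseteq H\subseteq\{g\ge\theta^2\}.$$
Properties (i) and (ii) hold.

**Assigning workers to pieces.** Let $f_Q$ be the restriction of f to (Q∖C)×(W∖H). Let $b_Q(w)$ be the $f_Q$-weight of the edges whose worker does not cross w in Q.

Take two edges (r,w) and (r′,w′) of $f_Q$ whose workers do not cross in Q. Then $r'\in D_w$ or $r\in D_{w'}$. Since g<2θ² outside H,
$$\sum_{(r,w)}f_Q(r,w)\,b_Q(w)\le4\theta^2|f_Q|.$$
Take any $Z_Q$ with $\{b_Q\le\theta\}\subseteq Z_Q\subseteq\{b_Q\le2\theta\}$. By Markov's inequality, the workers outside $Z_Q$ carry at most $4\theta|f_Q|$ of $f_Q$. Over all pieces this is at most 4θ.

**Resolving conflicts.** Fix conflicting pieces Q,Q′ and a group. Let Z be the part of the group that lies in $Z_Q\cap Z_{Q'}$. Let x and x′ be the weights of $f_Q$ and $f_{Q'}$ on Z.

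Consider pairs of edges, one counted in x and one in x′. By the claim, their workers fail to cross in Q or fail to cross in Q′. Pairs of the first kind weigh at most 2θx′, and pairs of the second kind at most 2θx. Thus xx′≤2θ(x+x′), and so min{x,x′}≤4θ.

Remove Z from $Z_Q$ if x≤x′, and from $Z_{Q'}$ otherwise. Do this simultaneously for all conflicts and groups. Also remove from each $Z_Q$ the workers that lie in H or reach no task of Q; these carry none of $f_Q$. Let $W_i$ be the union of the sets $Z_Q$ over the pieces of $X_i$. The lost weight is at most 4θ+4θJ²J′=γ, which is (iii).

A worker that lies in several $W_i$ reaches one task in each of these children, at pairwise distances above 1.8. A non-root node has diameter at most √2, so it cannot contain two such tasks. A unit disk cannot contain three, since 1.8>√3. So we have a cut.

**Counting.** The set C is described by at most $\theta^{-2}$ workers. By Hoeffding's inequality, some sample of $O(\theta^{-4}\log n)$ edges from f estimates every g(w) with error below θ²/2. Thresholding these estimates defines a valid H. Given C and H, a second sample of short length defines valid sets $Z_Q$ in the same way. The removals take J²J′ bits.

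Let $\mathcal C_X$ consist of the empty cut and all cuts that arise from such descriptions. This family does not depend on f or F. ∎

### B.4 Proof of Lemma 11

The logarithm of the number of tests is short. In each layer, every target is a common factor of at most $m_X$ times the mean of a bounded function of one random object:

- For count tests, the object is a task of X, drawn in proportion to its probability under $A^*$.
- For matching tests, it is an edge at X, drawn in proportion to $f^*$.
- For marginal tests, it is $A^*\cap X$ conditioned on being nonempty. The function takes values in [0,κ]. In a light layer the set has expected size at most 1+M.

By the inequalities of Hoeffding and Markov, some sample of short total length estimates all relevant targets within $\gamma m_X/2$. The sketch lists these samples and the type of each layer. It also lists the common factors and the numbers $e\,m_X$, to precision $\gamma/(8\kappa n^3)$. This suffices because $m_X\ge n^{-3}$. ∎

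### B.5 Proof of Lemma 12

Fix A, and take a minimum vertex cover of the graph between A∩Y and Z. Let F be the set of workers of Z outside the cover. Apply Lemma 10 to F and the restriction of $f^*$ to Y×Z. The resulting cut is good.

By (i) and (ii), the cover contains H∩Z and A∩Y∩C. Its other vertices cover all edges between (A∩Y)∖C and Z∖H. By König's theorem, ν(A∩Y,Z) is at least the score of this cut. It is therefore at least the minimum score of a good cut.

**Fact 2 ([25]).** *If Γ is the rank, in a matroid, of a set whose elements are present independently, then $\Pr[\Gamma\le\mathbb E\Gamma-t]\le\exp(-t^2/(2\mathbb E\Gamma))$.*

Each score is such a rank plus a nonnegative constant, so it obeys the same bound. We may assume $b>t:=\gamma m_X$. For x≥0 we have (x+t)²/(b+x)≥t²/b. A score with mean b+x therefore falls below b−t with probability at most
$$\exp(-\gamma^2m_X/2)\le\gamma/|\mathcal C_X|.$$
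By the union bound, the expected minimum is at least $(1-\gamma)(b-t)\ge b-2\gamma m_X$. ∎

### B.6 Proof of Lemma 13

We use two observations about light layers.

**(a)** *A shortfall of at most $e\,m_X$ in the marginal tests implies a shortfall of at most $(e+\gamma)m_X$ in the matching tests.*

Take I=∅. We have $\mathbb E\,\nu(A^*\cap Y,Z)\ge f^*(Y,Z)$. Truncation at κ costs at most
$$\mathbb E|A^*\cap X|^2/\kappa\le m_X(1+M)/\kappa\le\gamma m_X.$$

**(b)** *If a layer is light at X, the marginal shortfall at X is at most the sum of those at its children.*

The layer is light at every child. Replace $A^*\cap X_i$ by $A\cap X_i$, one child at a time, conditioning on the other children. Their active tasks in Y, together with I, can be replaced by a basis in the matroid with rank function $\nu_\kappa(\cdot,Z)$. This basis has at most κ tasks, all outside $X_i$. So each replacement is governed by a marginal test of $(Y\cap X_i,Z)$.

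We now induct on j. At a leaf, the restriction of $\mathbf p^*$ meets all targets. For j≥1, combine the vectors that the induction hypothesis gives for the children. We measure shortfalls in units of $m_X=\sum_i m_{X_i}$.

Count tests fall short by at most 4γ(j−1). By (b), relevant marginal tests fall short by at most 8γ(j−1)².

Consider a matching test in a heavy layer, and a good cut. The sets $W_i$ are disjoint and avoid H, so
$$\Gamma(A)\ge|H\cap Z|+\sum_i|A\cap Y\cap X_i\cap C|+\sum_i\nu((A\cap Y\cap X_i)\setminus C,\;Z\cap W_i).$$
The first term is at least $f^*(Y,H\cap Z)$. The count targets sum to at least $f^*(Y\cap C,Z)$. Together with the matching targets, these account for every edge of Y×Z that is not lost. By induction and (a),
$$\mathbb E\Gamma\ge f^*(Y,Z)-\big(\gamma+4\gamma(j-1)+8\gamma(j-1)^2+\gamma\big)m_X.$$
By Lemma 12, the matching test falls short by at most 8γ(j−1)²+4γj.

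Apply Lemma 11, with e equal to these bounds plus 2γ. The combined vector passes the resulting sketch despite the estimation errors, so some vector is kept. Any vector that passes has shortfalls at most 4γ above these bounds. Since 8(j−1)²+4j+4≤8j² for j≥1, the induction is complete. ∎

### B.7 Proof of Lemma 14

**Fact 3 (see [26]).** *Let 𝒦 be a polytope of nonnegative d-dimensional vectors with sum at most m. For losses $\lambda_1,\dots,\lambda_T\in[-1,1]^d$, the entropy-regularized leader chooses each $\hat f_t\in\mathcal K$ before seeing $\lambda_t$, and*
$$\sum_t\langle\lambda_t,\hat f_t-f\rangle=O\big(m\sqrt{T\log(d+1)}\big)\quad\text{for all }f\in\mathcal K.$$

Each choice is an explicit convex program, for which inverse-polynomial accuracy suffices.

Follow the branch in which every $\mathbf p_i$ is the vector given by Lemma 13. Put e=(8h²+1)γ. By observation (a), all count and matching tests at $X_i$ fall short by at most $e\,m_{X_i}$. If a layer is light at the root, observations (b) and (a) give $\nu_\ell(\mathbf p)\ge|f^*|-e\,m_X$ in every round.

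In step 4, choose a heavy layer and a cut with $\langle\lambda,\hat f-f^*\rangle>\gamma m$ whenever they exist. The flow $f^*$ belongs to the learner's polytope. By Fact 3, each layer is chosen in this way only $O(\gamma^{-2}\log n)$ times. So in some round
$$\langle\lambda,\hat f-f^*\rangle\le\gamma m\quad\text{for every heavy layer and every cut.}\tag{1}$$

Fix that round, a heavy layer, and a cut that is good for (X,W). Define $y^*$ from $f^*$ as y is defined from $\hat f$, and let
$$\Phi(y)=\sum_w\Big(1-\prod_i(1-y_{iw})\Big).$$
Each worker has at most two nonzero entries $y_{iw}$, and their sum is at most 1. Since $s+t-st\ge\frac34(s+t)$ for s,t≥0 with s+t≤1,
$$\Phi(y)\ge\tfrac34\sum_{i,w}y_{iw}.\tag{2}$$

The matchable sets of workers form a matroid. Hence
$$\sum_w\omega_{iw}z_{iw}=\int_0^1\mathbb E\,\nu\big((A\cap X_i)\setminus C,\{w\in W_i:\omega_{iw}\ge t\}\big)\,dt\ \ge\ \sum_w\omega_{iw}y^*_{iw}-e\,m_{X_i}.\tag{3}$$

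Replacing $y_i$ by $z_i$, one index at a time, gives $\Phi(z)-\Phi(y)=\sum_{i,w}\omega_{iw}(z_{iw}-y_{iw})$. With (2) and (3), this yields
$$\Phi(z)\ge\tfrac34\sum_{i,w}y^*_{iw}-\langle\lambda,\hat f-f^*\rangle-e\,m_X.\tag{4}$$
Using sampled estimates of z changes this bound by O(γ), which is $O(\gamma m_X)$ in a heavy layer.

The matchings that define $z_1,\dots,z_k$ are independent and use disjoint tasks. Keeping one edge at each matched worker shows that $\mathbb E\,\nu(A\setminus C,W\setminus H)\ge\Phi(z)$. We also have $|H|\ge f^*(X,H)$ and $\mathbb E|A\cap C|\ge f^*(C,W)-e\,m_X$. Since the cut is good,
$$f^*(X,H)+f^*(C,W)+\sum_{i,w}y^*_{iw}\ge|f^*|-\gamma m_X.$$

By (1) and (4), every good cut has expected score at least $\frac34|f^*|-O(e)m_X$. Lemma 12 gives a bound of the same form for $\nu_\ell(\mathbf p)$. Finally, e=O(γ log² n), so the error is at most $\varepsilon^2m_X$ when the constant in γ is small enough. ∎
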